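# The exact worst case of bounded-space Best Fit bin packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every value of the optimum, we determine the largest number of bins that Best Fit can use when it keeps at most $k\ge2$ bins open. For $k\ge3$ it is $\lfloor1.7\cdot OPT\rfloor$, as with unlimited space. For $k=2$ it is $\lfloor1.7\cdot OPT+0.2\rfloor$, except that it is 6 for $OPT=4$, so the absolute ratio is $12/7$. We also show that the worst case over Sgall's class of GoodFit algorithms is exactly $\min\{2\cdot OPT-1,\lfloor1.7\cdot OPT+0.6\rfloor\}$.

## 1 Introduction

In bin packing, a sequence of items has to be distributed among as few bins of equal capacity as possible. BestFit puts each item into the fullest bin that can take it. Its bounded-space version $BBF_k$ keeps at most $k$ bins open, and closes the fullest one when it needs another. Sgall [7] placed these algorithms, for $k\ge2$, in a large class called GoodFit, and proved that every member uses at most $\lfloor1.7\cdot OPT+0.7\rfloor$ bins.

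We replace this bound by the exact worst case, both for $BBF_k$ and for the whole class. Call a GoodFit algorithm *$k$-GoodFit* if it closes bins only when more than $k$ are open. The class of [7] is 2-GoodFit. On instances with optimum $m$, the largest number of bins used is as follows.

| Algorithm or class | Worst case |
|---|---|
| $BBF_k$, $k\ge3$ | $\lfloor1.7m\rfloor$ |
| $BBF_2$ | $\lfloor1.7m+0.2\rfloor$ for $m\ne4$, and $6$ for $m=4$ |
| $k$-GoodFit, $k\ge4$ | $\min\{2m-1,\lfloor1.7m+0.3\rfloor\}$ |
| 3-GoodFit | $\min\{2m-1,\lfloor1.7m+0.4\rfloor\}$ |
| GoodFit | $\min\{2m-1,\lfloor1.7m+0.6\rfloor\}$ |

In the last three rows the maximum is also taken over the algorithms in the class. The first two rows show that three open bins give BestFit its full worst-case guarantee, and that two do not.

The analysis has two ingredients. The first is an amortization in which the emptiest open bin that is more than half full is the senior, and all other such bins hold transferable tickets. The second is a one-parameter rounding that preserves sizes on average. It turns the usual piecewise linear weights into integers and half-integers, so that small losses can be counted exactly.

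### Related results

Johnson et al. [5] proved that the asymptotic ratio of BestFit is 1.7, and Garey et al. [4] reduced the additive term. Csirik and Johnson [1] obtained the same asymptotic ratio for $BBF_k$ with $k\ge2$. No bounded-space online algorithm has asymptotic ratio below approximately 1.691 [6]. See [8] for a survey.

The closest work is that of Dósa and Sgall, who proved the bound $\lfloor1.7\cdot OPT\rfloor$ for FirstFit [2] and for BestFit [3]. They also showed that it is attained for every value of the optimum [3]. These results assume unlimited space, and the case $k=\infty$ of our first row is theirs. For $BBF_k$ with finite $k$, and for GoodFit, the best earlier bound we know is that of [7].

We take the idea of seniors and juniors from [7], although our senior is chosen differently. Averaged over the parameter, our item weights are a multiple of the classical bonus of small items used there. The use of parity to remove the last $0.1$ comes from [2, 3]. Our basic instance follows the perturbation scheme of [5, 3]. We claim no priority for the simplest examples in which a relaxed packing rule exceeds $1.7\cdot OPT$. The proofs below use no outside results.

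## 2 The algorithms

We scale the capacity to **12**. Sizes are positive rationals, and the name of an item also denotes its size. An item is *large* if it exceeds 6, and *small* otherwise. The *level* of a bin is the total size currently in it. A bin is *high* if its level exceeds 6, and *low* otherwise.

A *step* packs one item and may then close bins. The *old* bins are the open bins other than one opened in the current step.

**GoodFit packing rule.** The item goes into any open high bin where it fits. Failing that, it goes into an open low bin where it fits. Failing that, it opens a bin.

**$k$-GoodFit closing rule** ($k\ge2$). If more than $k$ bins are open, an old bin may be closed. It must have level at least 10 if some old bin does. Otherwise it must be a fullest old bin if some old bin exceeds 8. Otherwise it may be any high old bin.

$BBF_k$ packs each item into a fullest open bin where it fits, if there is one. It closes a fullest old bin exactly when $k+1$ bins are open. Ties are broken arbitrarily, and $k=\infty$ is allowed. It is a $k$-GoodFit algorithm.

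The rules have two immediate consequences.

- **(F1)** Two bins that are open together have total level above 12. So at most one open bin is low, and every closed bin is high.
- **(F2)** If $8\le\lambda<10$ and a bin of level at most $\lambda$ is closed, then all old bins have level at most $\lambda$.

Fix a run that uses $A$ bins and an optimal packing with $m$ bins. Put $\Delta=10A-17m$. If some bin is low at the end, we call it $D$ and its level $d$.

By (F1), the total size exceeds $6A$ when $A\ge2$. Hence $A\le2m-1$. In the upper bounds we assume $\Delta\ge1$. Then $m\ge4$, and $\Delta=2$ if $m=4$.

We may also assume that **the total size is less than $12m$**. To achieve this, shrink the last item slightly and omit any optional closings after it. The run remains legal, and we keep the same packing into $m$ bins as the "optimal" one.

## 3 Seniors, juniors and their tickets

One open high bin of least level is the *senior*. Its level is $\mu$, with $\mu=\infty$ until some bin is high. We write $\mu_f$ for the final value of $\mu$. All other high bins, open or closed, are *juniors*.

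Whenever a bin becomes high, a *ticket* is issued. The ticket is *outer* if a large item has just opened the bin, and *inner* if the bin was low before. The first ticket has no holder and has the fixed value 10. A later ticket goes to the fuller of this bin and the senior, and the other of the two is then the senior.

When the senior is closed or overtakes an open junior, a lowest open junior becomes the senior and hands its ticket to the former senior. Thus each junior holds one ticket. The *value* of a ticket is the level of its holder, and the ticket is *open* if its holder is open.

There is one exceptional situation: the senior is closed, and only a newly opened bin and a low bin stay open. The outer ticket just issued then passes to the closed senior, and we regard that bin's level as its starting value. This requires $k=2$.

**Lemma 3.1.** *The level $\mu$ decreases only in steps that issue a ticket. Each ticket after the first starts with value at least the previous $\mu$. Outside the exceptional situation, it starts with the maximum of $\mu$ and the level of the bin that became high.*

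*Afterwards its value can decrease only when the senior is closed and its holder takes over. For $8\le\lambda<10$, a value above $\lambda$ stays above $\lambda$. For $BBF_k$, values never decrease.*

*Proof.* Only the last two claims need an argument. Suppose the senior is closed while another old high bin exists. By the closing rule, the levels of the senior and its successor are equal, both at most 8, or both at least 10. For $BBF_k$ they are equal. If no other old high bin exists, we are in the exceptional situation. □

A bin is *common* if it ends high and contains no large item. Its first two items form its *pair*. The first ticket issued at or after the arrival of its second item *belongs* to it; this is independent of who holds the ticket. As only one bin is low at a time, distinct common bins get distinct tickets. These tickets are called *common*, and the others are *free*. The number of free tickets equals the number $\ell$ of large items.

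**Lemma 3.2.** *Let $a,a'$ be the first two items of a bin, both small. Let $\theta$ be the first ticket issued at or after the arrival of $a'$. The value of $\theta$ always exceeds 8, and it is at least 10 or exceeds $12-\min\{a,a'\}$. If $a+a'\le6$, then $\mu>9$ from the arrival of $a'$ until $\theta$ is issued.*

*Proof.* When $a'$ arrives, $\mu>12-a'$ by the packing rule and $\mu>12-a$ by (F1). If both items exceed 4, then $\theta$ is issued at once, with value above 8. Now apply Lemma 3.1. □

We use the following consequences.

- **(T1)** A ticket of value at most 8 is free. So is an outer ticket issued when $\mu\le9$ or when no low bin is open.
- **(T2)** If a low bin holds two or more items while $\mu\le9$, a ticket has been issued since its second item arrived. If this bin becomes high later, the inner ticket issued then is free.

### The amortized analysis

Fix $y\in(2,3)$ and put
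$$\alpha=12-2y,\qquad\beta=6+y,\qquad\gamma=12-y.$$
Thus $6<\alpha<8<\beta<9<\gamma<10$. The *rank* $r(v)$ is given by the following table.

| $v\in$ | $(6,\alpha]$ | $(\alpha,\beta]$ | $(\beta,\gamma]$ | $(\gamma,18-\alpha]$ | $(18-\alpha,12]$ |
|---|---|---|---|---|---|
| $r(v)$ | 6 | 8 | 9 | 10 | 12 |

For $0<v\le6$ put $r(v)=r(v+6)-6$. Then $\int_2^3r(v)\,dy=v$. If $R$ is the sum of the ranks of the final levels of all bins, we get
$$\int_2^3R\,dy<12m.\tag{1}$$
The thresholds are symmetric about 9, so (F1) gives $r(\mu_f)+r(d)\ge12$. The rank of a ticket is the rank of its final value.

A small item is *light* if it is at most $y$, *heavy* if it exceeds $6-y$, and *medium* otherwise. Its *weight* $\omega$ is $0$, $1$ and $\frac12$, respectively. Large items have weight 0. A small item is *spare* if it is not in the pair of a common bin.

An optimal bin with a large item has weight at most 1, since a heavy and a medium item, or three medium items, exceed 6. Any other optimal bin has weight at most 3. Indeed, three heavy items and a medium one exceed 12, and replacing a heavy item by two medium ones only increases this lower bound.

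Let $j=m-\ell$. We define the following *gains*.

- A free ticket of rank $r$ gains $r-6$.
- A common ticket of rank $r$, with pair $a,a'$, gains $r+\omega(a)+\omega(a')-10$.
- A spare item gains its weight.
- The *end gain* is $r(\mu_f)+r(d)-12$ if $D$ exists, and $r(\mu_f)-6$ otherwise.

Let $G$ be the sum of all gains. The *slack* of an optimal bin is 1 minus its weight if it contains a large item, and 5 minus its weight otherwise. The total slack is $\sigma=m+4j-\sum\omega\ge2j$.

Put $\Gamma=G+\sigma$. The weights cancel in this sum, so **$\Gamma$ is an integer**. The final levels of the high bins are $\mu_f$ and the values of all tickets but the first. Adding up gives
$$R=12m+\Delta+\Gamma-\begin{cases}8&\text{if $D$ exists,}\\4&\text{otherwise.}\end{cases}\tag{2}$$

A free ticket is *rich* if it ends above $\beta$, and so gains at least 3. A common bin, and its ticket, are *tight* if the ticket has rank 8. The first ticket issued after the second item of $D$, if there is one, is the *late ticket*.

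**Lemma 3.3.** *All gains are nonnegative. Moreover:*

*(a) A common ticket that is not tight gains at least $\frac12$ for each heavy item in its pair.*

*(b) Both items in the pair of a tight bin are heavy and less than $2y$. The step in which the bin becomes high ends with $\alpha<\mu\le\beta$ and with no low bin.*

*(c) A late ticket is rich. Together with the first two items of $D$ it gains at least 4, and at least $\frac92$ if the first item is heavy. If $\mu_f\le\alpha$ and there is no late ticket, then $D$ consists of one item $u>2y$.*

*Proof.* By Lemma 3.2, a common ticket has rank at least 8. Rank 8 forces two heavy items, and rank 9 forces two items that are not light. This gives nonnegativity and (a). The same calculation applies to a late ticket, which is free and exceeds 9. The rest of (c) follows from (T2) and (F1).

In (b), the bin becomes high with its second item, at a level in $(\alpha,\beta]$. So both items are below $\beta-(6-y)=2y$, and the previous senior also has level in $(\alpha,\beta]$. By (F2), closings in this step keep $\mu\le\beta$. □

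**Lemma 3.4.** *(a) If no ticket has rank 6, then $\Gamma\ge2m\ge8$.*

*(b) Suppose no bin is tight. Then $R\ge12m$ if $\Delta\ge4$, if $D$ does not exist, if $j\ge1$, or if some ticket is rich.*

*Proof.* In (a), $\Gamma\ge2\ell+2j$.

In (b), common tickets have rank at least 9 and the first ticket has rank 10. So $R\ge9A-3\ell-3$ without $D$, and $R\ge9A-3\ell-6$ with $D$. A rich ticket improves these bounds by 3. Finally, $\Delta\ge1$ implies $3A\ge5m+1$, and $\Delta\ge4$ implies $3A\ge5m+2$. □

The *witnesses* of a closing are the tickets open right after it, together with the low bin if there is one. There are at least $k-1$ witnesses. The gains attributed below to different witnesses of one closing are different terms of $G$.

**Lemma 3.5.** *Suppose $\mu_f>\alpha$ and some ticket has rank 6. Consider the last closing of a bin of level at most $\alpha$. Each witness ticket is free and gains at least 2. A low witness accounts for a gain of at least $\frac12$.*

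*Proof.* The closing exists because $\mu_f>\alpha$. All tickets open after it or issued later end above $\alpha$. The witness tickets are free by (F2) and (T1).

A low witness $Z$ has level above $2y$. If $Z=D$, the end gain is at least 2. Otherwise consider the inner ticket issued when $Z$ becomes high. If it is free, it gains at least 2. If not, then by (T2) $Z$ held a single item at the closing. This item exceeds $2y$, so Lemma 3.3(a,b) applies. □

Suppose a tight bin exists, and let $C$ be the last one. The *window* consists of the steps after $C$ becomes high, up to and including the first step that ends with $\mu>\beta$. That step is the *climb*. If there is no climb, the window lasts until the end. A *drop* is a step that takes $\mu$ from above $\alpha$ to at most $\alpha$.

**Lemma 3.6.** *(a) In the window, every low bin holds one heavy item. Every ticket issued in the window is free, or belongs to a bin that is not tight and has two heavy items as its pair.*

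*(b) Every drop in the window issues a free ticket that starts in $(\alpha,\beta]$. If there is no climb and $\mu_f\le\alpha$, some free ticket gains at least 2.*

*(c) If there is a climb, consider the last closing of a bin of level at most $\beta$ up to and including the climb. Each witness ticket has value at most $\beta$ at that moment, or is an outer ticket issued in the window. It is free or has a heavy pair, and it gains at least 1. A low witness accounts for a gain of at least $\frac12$. If that witness is $D$ and $\mu_f\le\alpha$, a rich ticket is issued after the climb.*

*Proof.* Every step of the window starts with $\mu\le\beta$. So every small item packed into a low or new bin is heavy. Two heavy items exceed $\alpha$. This gives (a) and the first part of (b). The ticket of the last drop cannot fall to $\alpha$ or below, since its holder would first become the senior and make $\mu>\alpha$ again.

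In (c), the closing exists because the ticket of $C$ is not open after the climb. By the choice of this closing, every witness ticket ends above $\beta$. The claims about tickets now follow from (F2), Lemma 3.2 and (a).

A low witness has a heavy first item. Either this item is spare, or the bin is common and not tight. Finally, if $D$ is open at the climb and $\mu_f\le\alpha$, another ticket is issued. The first such ticket is free and starts above $\beta$. □

The next lemma is our form of the parity argument.

**Lemma 3.7.** *Suppose no ticket is rich, all common tickets gain 0, and all spare items outside $D$ are light. Then each pair consists of two light, two medium or two heavy items, and each medium pair has size above 6.*

*If each medium pair has size above $c$, then the medium and heavy items outside $D$ cannot be split into an odd number of groups, each of weight 1 and size at most $c$.*

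*Proof.* The three kinds of pairs correspond to ranks 10, 9 and 8. If a medium pair had size at most 6, the third item of its bin would be light and would arrive when $\mu>\gamma$. The next ticket would exceed $\gamma$. It would be rich or would belong to this bin, and both are impossible.

Each group is one heavy item or two medium items. The number of heavy items is even, so there are $q\ge1$ groups of two medium items. Their total size is at most $qc$. But they contain exactly $q$ medium pairs, a contradiction. □

**Theorem 3.8.** *Every $k$-GoodFit algorithm uses at most $\min\{2\cdot OPT-1,\lfloor1.7\cdot OPT+c_k\rfloor\}$ bins, where $c_2=0.6$, $c_3=0.4$, and $c_k=0.3$ for $k\ge4$.*

*Proof.* We may take $k\le4$. Suppose $\Delta\ge7,5,4$ for $k=2,3,4$, respectively. We show that $R\ge12m$ for every $y$, contrary to (1).

By (2) and Lemma 3.4, we may assume that $D$, a tight bin and a ticket of rank 6 all exist. It suffices to show $\Gamma\ge1,3,4$, respectively.

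If $\mu_f>\alpha$, Lemma 3.5 gives $\Gamma\ge2(k-2)+\frac12$, which is enough by integrality. A late ticket gives $\Gamma\ge4$. So let $\mu_f\le\alpha$ and $D=\{u\}$. The item $u$ gains 1.

If there is a climb, Lemma 3.6(c) gives $\Gamma\ge4$ when $D$ is a witness, and $\Gamma\ge k-\frac12$ otherwise. Both suffice.

If there is no climb, Lemma 3.6(b) gives $\Gamma\ge3$. Only the case $k=4$, $\Delta=4$, $\Gamma=3$ remains. Here $m$ is even, and all other gains and the slack vanish. So every optimal bin has a large item and weight 1. The $m-1$ optimal bins not containing $u$ contradict Lemma 3.7 with $c=6$. □

## 4 Bounded-space Best Fit

In this section the algorithm is $BBF_k$. Let $h$ be the largest small item and $L$ a smallest large item.

We fix two details of the handovers. First, if the bin being closed ties with other old bins, we permute their roles so that it is the junior with the oldest ticket among them. Then the senior is closed only in the exceptional situation. Also, if a step issues a ticket other than the first and ends with no low bin, that ticket stays open until the next bin is opened.

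Second, a *raise* is a step that packs an item $x$ into the senior and increases $\mu$. By the BestFit rule, all open tickets then exceed $12-x$. Let $a$ be the previous level of the senior. If a free ticket is open, we *boost* an open free ticket $\theta$ of least value, as follows. If its value is below $a+x$, the former senior takes $\theta$. The previous holder of $\theta$, unless it becomes the senior, takes the ticket of the new senior.

No value decreases, so Section 3 still applies. After the raise, the value of the boosted ticket is at least $a+x$ and exceeds $12-x$. In particular it exceeds 9.

**Lemma 4.1.** *(a) Let $\theta$ be a ticket other than the first, with final value $v$. After $\theta$ is issued and before the next ticket is issued, any low bin has level above $12-v$.*

*(b) Suppose a step issues a ticket and ends with no low bin and with $\mu\le12-h$. Then no small item opens a bin before the next raise. At that raise the newest ticket is open, unless it is the first ticket.*

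*Proof.* (a) The low bin is open in the step that issues $\theta$, or it is the next bin to be opened. In both cases it is open together with a holder of $\theta$, and (F1) applies.

(b) Every small item fits into the senior, so no low bin appears. Hence the senior is not closed, and $\mu$ does not increase before the raise. The last claim follows from the tie convention. □

**Lemma 4.2.** *Let $k\ge3$, and suppose there is a climb. Some ticket that is issued in the window, or is a witness in Lemma 3.6(c), gains at least 2. Together with another witness it gains at least $\frac52$.*

*Proof.* If the window contains a drop, use Lemma 3.6(b). Otherwise the climb is a raise of a senior of level above $\alpha$. At least three bins are open, so there is an open junior. After the raise, this junior and the former senior have total level above $12+\alpha=2\gamma$. Thus some open ticket exceeds $\gamma$. It is a witness or was issued in the window, so it is free or has a heavy pair. It therefore gains at least 2. □

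**In Lemmas 4.3–4.6 we assume that $D$ and $L$ exist and that there is no late ticket.** We write $(*)$ for the condition that $h+L\le12$ and $L\le\alpha$.

**Lemma 4.3.** *Under $(*)$, a rich ticket $\theta$ is issued before $D$ is opened. Either $\theta$ has rank at least 10, or some spare item $x$ outside $D$ is not light. These terms gain at least $\frac72$. Moreover, $\theta$ is of one of two types.*

*(I) It starts above $\beta$, and it is inner or is issued when $\mu>\beta$. If it is issued in the window, then it is inner, it exceeds $\gamma$, and $x$ is heavy.*

*(II) The item $L$ opens a bin while no low bin is open, and $\theta$ is boosted by the item $x$ of the next raise. At that raise the newest ticket is open and free.*

*Proof.* The item $L$ arrives before $D$ is opened. Otherwise it would join the single item of $D$, or there would be a late ticket.

Suppose $L$ goes into a low bin, and let $x$ be the preceding item of that bin. If $x$ is heavy, take the inner ticket of that bin. It exceeds $6+x>\gamma$. Otherwise take the first ticket issued after $x$ arrives. It has value 10 or exceeds $12-x$. Both tickets are free and of type I.

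Suppose $L$ opens a bin while a low bin $Z$ is open. The level of $Z$ exceeds $12-L\ge\max\{h,2y\}$. So $Z$ has at least two items, and $Z\ne D$. Let $x$ be the item that makes $Z$ high. The inner ticket issued then is free and exceeds both $2y+x$ and $12-x$. Hence it exceeds $\beta$, and it exceeds $\gamma$ if $x$ is light or large. It is of type I, and by Lemma 3.6(a) it is not issued in the window.

Finally, suppose $L$ opens a bin while no low bin is open. If this issues the first ticket, that ticket is of type I. Otherwise Lemma 4.1(b) gives a raise before $D$ is opened. The newest ticket is then open and free, and the boosted ticket is of type II. □

**In Lemmas 4.4–4.6 we also assume that a tight bin and a ticket of rank 6 exist.**

**Lemma 4.4.** *If $k=2$, then $G\ge\frac32$. Under $(*)$, $G\ge\frac92$.*

*Proof.* Consider a ticket of final value $v\le\gamma$. If the next ticket is common, Lemma 4.1(a) shows that the first item of its bin exceeds $12-v$. If there is no next ticket, the same holds for $D$.

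We claim that the later tickets and the first item of $D$ together gain at least $\frac12$ if $v\le\gamma$, and at least 1 if $v\le\beta$. We may assume that all later free tickets have rank 6.

For the first bound, move to the last ticket of rank at most 9. It is followed by $D$ or by a common ticket of rank at least 10, and the corresponding first item is not light. For the second bound, move to the last ticket of rank at most 8. It is followed by $D$ or by a common ticket of rank at least 9, with a heavy first item. This gains at least 1, unless the rank is 9. In that case it gains at least $\frac12$, and the first bound supplies the rest.

Now choose a tight ticket and a ticket of rank 6 with no ticket of either kind between them. They are not consecutive. Indeed, by Lemma 3.3(b), the successor of a tight ticket exceeds $\alpha$, and the successor of a ticket of rank 6 is not tight.

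The successor of the earlier one is thus free of rank at least 8, or it is common, not tight, and has a heavy first item. So it gains at least $\frac12$. The claim, applied to the later one, gives $G\ge\frac32$.

Under $(*)$, take $\theta$ from Lemma 4.3. If $\theta$ precedes the later of our two tickets, then $G\ge\frac72+1$. Otherwise we have the gain $\frac12$ between them, and a further 4. This 4 comes from $\theta$ alone if its rank is at least 10. If its rank is 9, it comes from $\theta$, $x$ and the claim. □

**Lemma 4.5.** *If $k\ge3$ and $\mu_f>\alpha$, then $G\ge\frac72$. Under $(*)$, $G\ge\frac{13}2$.*

*Proof.* Let $t_0$ be the step of the closing in Lemma 3.5, and let $t_1$ be the next raise. Until then $\mu\le\alpha$. An inner ticket issued when $\mu\le\alpha$ starts above $4y>\beta$, since both the low level and the arriving item exceed $2y$.

Call a ticket *slow* if it is outer, is issued when $\mu\le\alpha$, and does not exceed $\beta$ before step $t_0$. Slow tickets are free. Every ticket that is open with value at most $\beta$ between $t_0$ and $t_1$ is slow. For tickets issued before $t_0$, this holds because their value at $t_0$ is at most $\alpha$.

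Take the last closing of a bin of level at most $\beta$ before $t_1$. It has a witness ticket, which is slow. Either this ticket exceeds $\beta$ before $t_1$, or it is still open at $t_1$ with value at most $\beta$. In the latter case the boosted ticket is slow. So some slow ticket $\theta_1$ exceeds $\beta$ by the end of step $t_1$. Together with another witness of Lemma 3.5, it gives $G\ge\frac72$.

Assume $(*)$ and take $\theta,x$ from Lemma 4.3. If some ticket other than $\theta$ is rich, we are done. So let $\theta=\theta_1$ be the only rich ticket. It is of type II, and its raise does not precede $t_0$.

If that raise came after $t_1$, so would $L$. The newest ticket at the raise would then be another free ticket of at least the same value, and hence rich. So the raise is $t_1$. No low bin is open at $t_1$, so at least two tickets are open, and they all exceed $12-x$.

If two of them are free, then $x$ is heavy, as only one is rich. Then $\theta$ gains at least 4, $x$ gains 1, and the other ticket gains at least 2.

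Otherwise $\theta$ is the newest ticket, and some common ticket is open. That ticket was issued after $t_0$. By (T1) and (T2), both items of its pair exceed $2y$, so it gains at least 1. A witness ticket of $t_0$ is older still and gains at least 2. Thus $G\ge\frac72+1+2$. □

**Lemma 4.6.** *Let $k\ge3$ and $\mu_f\le\alpha$, so that $D=\{u\}$. Either $G\ge\frac72$, or the only positive gains are those of $u$ and of one free ticket of rank 8. Under $(*)$, $G\ge\frac{13}2$.*

*Proof.* The item $u$ gains 1. The first claim follows from Lemmas 3.6 and 4.2.

Assume $(*)$. The terms $u,\theta,x$ gain at least $\frac92$. So we may assume that $\theta$ is the only free ticket that ends above $\alpha$.

*Case 1: there is no climb.* By Lemma 3.6(b), the window contains exactly one drop, and it issues $\theta$. So $\theta$ is of type II, and its raise ends with $\mu\le\alpha$. Let $a>6$ be the level of the senior before this raise. Either $a+x\le\alpha$, or some open junior has level at most $\alpha$ and then $x>12-\alpha$. In both cases $\theta$ exceeds $18-\alpha$ and gains 6. Thus $G\ge7$.

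*Case 2: there is a climb.* The bin $D$ is not a witness, since Lemma 3.6(c) would then give another rich ticket. We may assume that the ticket from Lemma 4.2 is $\theta$. So $\theta$ is a witness or is issued in the window.

If $\theta$ is of type I, it is issued in the window and is not a witness. Then $\theta$ and $x$ gain at least 5, and a witness ticket gains at least 1. If $\theta$ is of type II and $x$ is heavy, then $\theta$ and $x$ again gain at least 5, and another witness gains at least $\frac12$. Adding $u$ finishes both cases.

It remains to treat type II with $x$ not heavy. At the raise all open tickets exceed $12-x\ge\beta$. So $\theta$ is the only open free ticket, and hence the newest.

If $L$ arrived before $C$ became high, the raise would precede the opening of $C$, by Lemma 4.1(b). Then $\theta$ would be neither a witness nor issued in the window. Hence $L$ arrives later. As $\theta$ is issued no earlier than that, and no later than the climb, $L$ arrives in the window.

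Some drop occurs in the window by the time $L$ is packed, and its ticket must be $\theta$. So $\theta$ is issued in the step of $L$ and starts in $(\alpha,\beta]$. No bin is opened between this step and the raise.

At least three bins are open during this time, and none is low. So a second ticket $\theta'$ is open, with value at least that of $\theta$ at the start. It ends above $\beta$, so it is common. The ticket of $C$ is not open at the raise, so it has already been closed. At that closing $\theta'$ had value at most $\beta$, or else $\theta'$ was issued later in the window. Either way its pair is heavy, and it gains its rank minus 8.

Before the raise, the lower of the two values rises above $\beta$. So some item goes into the strictly lower of the two holders, and does not fit into the other. Their total level then exceeds $12+\alpha=2\gamma$. Thus both tickets exceed $\beta$ and one exceeds $\gamma$, and they gain at least 5 together. If $x$ is medium, it adds $\frac12$. If $x$ is light, both tickets exceed $\gamma$ and they gain at least 6. Adding $u$ gives $G\ge\frac{13}2$. □

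One small case needs a separate argument, without rounding.

**Lemma 4.7.** *$BBF_2$ uses at most 6 bins when $m=4$.*

*Proof.* Suppose it uses seven. We show that the total size exceeds 48.

Let $v_2,\dots,v_N$ be the final values of the tickets after the first, and let $v_{N+1}=\mu_f$. These are the levels of the high bins. Between the issues of tickets $i$ and $i+1$ we have $\mu\le v_{i+1}$.

Suppose ticket $i\ge2$ is inner, issued when an item $x$ is added to a low level $c$. Just before this step, $\mu>12-\min\{c,x\}$. Hence
$$v_i+v_{i+1}\ge\mu+c+x>12+\max\{c,x\}>15,\qquad v_i>6+c/2.$$
For $i\ge3$, Lemma 4.1(a) gives $v_{i-1}>12-c$. Therefore $v_{i-1}+v_i>15$ and $v_{i-1}+v_i+v_{i+1}>24$.

Similarly, suppose a bin with first item $a$ receives a second item $a'$ and stays low, when ticket $i-1$ is the newest. Then $v_i>9$. For $i\ge3$ we also have $v_{i-1}+v_i+a+a'>24$.

At least three bins contain no large item. If $D$ does not exist, or has at least two items, these inequalities give three bins of total level above 24. The other four are high, and we are done.

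So $D$ has one item and $N=6$. Since $v_7+d>12$, it suffices to show $v_2+\dots+v_6\ge36$. This holds if ticket 3, 4 or 5 is inner, or if tickets 2 and 6 are both inner.

Otherwise the inner tickets are ticket 1 and exactly one of tickets 2 and 6. There are then four large items, and each opens a bin. Every optimal bin contains one, so $h+L\le12$.

If a low bin is open when $L$ arrives, it has at least two items, and its inner ticket is ticket 6. Its second item gives $v_{i-1}+v_i>18$ for some $i\in\{3,4,5\}$, or gives $v_2>9$. In the latter case we also use $v_5+v_6>15$.

If no low bin is open, Lemma 4.1(b) gives a raise at which the newest ticket $i$ is outer and open. After it, the two open bins have total level above 18. So $v_i+v_{i+1}>18$ and $v_i>9$. This suffices for $i\le5$. For $i=6$, ticket 2 is inner, and we also use $v_2+v_3>15$. □

**Theorem 4.8.** *For $3\le k\le\infty$, $BBF_k$ uses at most $\lfloor1.7\cdot OPT\rfloor$ bins. $BBF_2$ uses at most $\lfloor1.7\cdot OPT+0.2\rfloor$ bins, and at most 6 if $OPT=4$.*

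*Proof.* The last claim is Lemma 4.7. Suppose $\Delta\ge1$ and $k\ge3$, or $\Delta\ge3$ and $k=2$. We contradict (1). If $D$ exists, then $R\ge12m$ follows from $\Gamma>6$ for $k\ge3$, and from $\Gamma>4$ for $k=2$.

*Case 1: $D$ does not exist.* We show $R\ge12m$ for all $y$. By Lemma 3.4, we may assume that a tight bin exists.

A climb gives $\Gamma\ge1$ for $k=2$, and $\Gamma\ge3$ for $k\ge3$, as required. Without a climb, the end gain or Lemma 3.6(b) gives $\Gamma\ge2$. This suffices unless $\Delta=1$ and $\Gamma=2$. Then $m$ is odd and $\sigma=0$, and the $m$ optimal bins contradict Lemma 3.7 with $c=6$.

*Case 2: there is a late ticket.* It is rich, so again we may assume that a tight bin exists. There is a climb before the second item of $D$ arrives. Lemmas 3.3(c), 3.6(c) and 4.2 give $G\ge4+\frac12$ for $k=2$, and $G\ge4+\frac52$ for $k\ge3$. If $D$ is a witness, its $\frac12$ is the extra half in Lemma 3.3(c).

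From now on $D$ exists and there is no late ticket. We may assume that $L$ exists, since otherwise $\sigma\ge2m$. We claim that
$$L>\alpha\ \text{ and }\ h\le2y\quad\Longrightarrow\quad R\ge12m+2.\tag{3}$$
Inner tickets always start above 8: either $\mu>8$, or both the low level and the item exceed 4. An outer ticket could start at $\alpha$ or below only in the exceptional situation, with a senior of level at most $\alpha$. That senior has no large item, so it became high before the low bin was opened. The first item of the low bin would then exceed $2y$, which is impossible. So Lemma 3.4(a) applies, and $R-12m\ge\Delta+2m-8\ge2$.

*Case 3: $h+L\le12$.* If $L>\alpha$, then (3) applies. Otherwise $(*)$ holds and there is a rich ticket. Lemma 3.4 and Lemmas 4.4–4.6 then give $R\ge12m$.

*Case 4: $h+L>12$.* For $y\ge h/2$, (3) applies. We may therefore assume $h>4$. Put $\eta=6-h$, so that these values of $y$ have measure $\eta/2$.

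Now let $y<h/2$. The optimal bin $O$ containing $h$ has no large item. Its other items have total size below $12-2y$, so their weight is at most $\frac32$. Call $y$ *bad* if this weight equals $\frac32$. Then $\sigma\ge\frac52$ always, and $\sigma\ge3$ unless $y$ is bad.

The bad values have measure at most $\eta$. To see this, let $p\ge q\ge s$ be the three largest other items of $O$, with zeros for missing items. Their sum is at most $6+\eta<8$. A bad $y$ satisfies $6-p<y<q$ or $2<y<s$. At most one of these intervals is nonempty, and each has length at most $\eta$.

Since $j\ge1$, Lemma 3.4 lets us assume that a tight bin and a ticket of rank 6 exist. Lemmas 4.4–4.6 now give $R\ge12m-1$ for bad $y$. For the other $y$ they give $R\ge12m$, unless $\Delta=1$, $\sigma=3$, and the second alternative of Lemma 4.6 holds. We exclude this possibility.

In that situation $m$ is odd and the hypotheses of Lemma 3.7 hold. Since $h>2y$, the item $h$ is not in the pair of a bin of gain 0. So it is spare, and $h=u$. With $u$ removed, each optimal bin has weight 1, and its small items have total size at most $12-h$. It remains to show that each medium pair has size above $12-h$; then Lemma 3.7 gives a contradiction.

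Suppose some medium pair has size in $(6,12-h]$. Apply Lemma 4.1(b) to the step of its second item. A raise occurs before $D$ is opened. Its item is spare, hence light, so the newest ticket exceeds $\gamma$. But that ticket is free, or it is the ticket of rank 9 belonging to this pair. Both are impossible.

Altogether $\int_2^3R\,dy\ge12m+2\cdot\frac\eta2-\eta=12m$, contrary to (1). □

## 5 Matching instances

By *sand* we mean sufficiently small items with a prescribed total size. A *half* is a set of items of total size below 6. Suppose the small items other than sand fit into $m$ halves, and all small items have total size below $6m$. For small enough $\varepsilon$ and fine enough sand, adding $m$ large items of size $6+\varepsilon$ gives an instance with optimum exactly $m$.

**Lemma 5.1.** *Let $g\ge1$ and $2p\ge5g-3$ be given, with $g,p$ integers, and let $\eta>0$ be small. There is a list of small items, of total size $10g-2+8p+O(\eta)$, that every $BBF_k$ packs into $g+p$ bins of level above 8. Its last bin consists of two items of size at least $4-2\eta$. The items other than sand fit into $2p+1$ halves, and into $2p$ halves if $2p\ge5g-1$.*

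*Proof.* We list the items bin by bin, so that no item fits into an earlier bin. Put
$$\delta_i=\eta/100^i,\qquad P_i=\{4-2\delta_i,\,4+3\delta_i\},\qquad s_i=2+\delta_i,\qquad n_i=2-4\delta_i.$$
For $g=1$, use a bin of sand of size $8+\eta$, followed by $P_1,\dots,P_p$.

For $g\ge2$, let $f=g-2$ and $b=p-4\ge0$. Use, in this order:

1. a bin of sand of size $10+\eta$;
2. bins $F_1,\dots,F_f$, defined below;
3. a bin of four items of size $2+\eta$;
4. four bins $\{4-2\eta,\,4+5\eta\}$;
5. the bins $P_1,\dots,P_b$.

To form the bins $F_i$, take the list $s_1,n_2,s_2,\dots,n_b,s_b,2,2$. Cut its first $5f$ entries into groups of five. Exchange the last entry of each odd-numbered group with the first entry of the following group, if there is one.

Each group now begins with some $s_i$, and all entries $n_{i'}$ in this or later groups have $i'>i$. So its level plus any later item is at least $12+\delta_i-20\delta_{i+1}>12$. The conditions for the other bins are immediate.

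Each item of size about 4 gets its own half. We add $2+\eta$ to $4-2\eta$, add $s_i$ to $4-2\delta_i$, and add $n_i$ to $4+3\delta_i$. The two items of size 2 need one more half. They are not used if $2p\ge5g-1$. □

**Theorem 5.2.** *For every value $m\ge1$ of the optimum, the bounds of Theorem 4.8 are attained. For every $k$ and $m$, the bound of Theorem 3.8 is attained by some $k$-GoodFit algorithm.*

*Proof.* Each construction starts with the list of Lemma 5.1. Unless stated otherwise, it ends with the $m$ large items, each of which opens a bin.

*(a) $\lfloor1.7m\rfloor$ bins for every $BBF_k$.* For $m=2p$ take $g=\lfloor2p/5\rfloor$. For $m=2p+1$ take $g=\lfloor(2p+3)/5\rfloor$. The small items have total size at most $6m-2+O(\eta)$ and occupy $g+p=\lfloor0.7m\rfloor$ bins. If $g=0$, use $2p$ items of size $4+\eta$ instead.

*(b) $1.7m+0.1$ bins for $m=7,17,\dots$, with $BBF_2$ or a 3-GoodFit algorithm.* Take $g$ odd, $2p=5g-1$ and $m=2p+3$. Append the items of the two bins
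$$\{5.99,\ 2.98\},\qquad\{3.04,\ 3.01\}.$$
After the first item of each bin, add sand to bring all other open bins to level at least 9.1. $BBF_2$ does this by itself. For $k=3$ we follow $BBF_3$, except that we choose where the sand goes.

The stated bins are then forced. The new items other than sand fit into the halves $\{5.99\}$, $\{2.98,3.01\}$ and $\{3.04\}$. The small items have total size at most $12p+17.35+O(\eta)<6m$. The number of bins is $m+g+p+2$.

*(c) $1.7m+0.2$ bins for $m=14,24,\dots$, with $BBF_2$.* Take $g$ even, $2p=5g$ and $m=2p+4$. Append, with sand as in (b), the bins
$$\{5.99,\ 2.98\},\qquad\{3.04,\ 2.93,\ 3.01\},\qquad\{3.06,\ 2.95\}.$$
The four new halves are $\{5.99\}$, $\{2.98,3.01\}$, $\{3.04,2.95\}$ and $\{3.06,2.93\}$. The small items have total size at most $12p+23.31+O(\eta)<6m$. The number of bins is $m+g+p+3$.

Constructions (a)–(c) prove the claim about Theorem 4.8.

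*(d) Two more bins for one more optimal bin.* Extend (a) or (b) by another item of size $6+\varepsilon$. Put a grain of sand into every open bin of level $6+\varepsilon$, as GoodFit allows. Then present an item of size $6-\varepsilon$, which opens a bin. The optimum grows by only one.

From (a) we get $\lfloor1.7m+0.3\rfloor$ bins for every $k$ and every $m\ge2$. From (b) we get $1.7m+0.4$ bins for $k\le3$ and $m=8,18,\dots$.

*(e) The remaining values for $k=2$.* Take either $g$ even, $2p=5g$ and $m=2p+2$, or $g$ odd, $2p=5g-3$ and $m=2p+3$. Replace the last bin of Lemma 5.1 by a bin $X$ of two items of size $4-2\eta$. Before these items, use sand to bring the open bins to level at least $8+3\eta$.

Now present the $m$ large items, and keep $X$ open. The first of them closes the other open bin. Each later one closes the bin of its predecessor, which is legal because both old bins have level at most 8.

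Put a grain of sand into the bin of the last large item. Present an item of size $6-\varepsilon$, which opens a bin $Z$, and close the bin of the last large item. Use sand to bring $X$ to level $9+2\eta$. An item of size $3-\eta$ now goes into $Z$. Use sand to bring $Z$ to level $9+2\eta$. A second item of size $3-\eta$ opens one more bin.

In the optimum, the item $6-\varepsilon$ joins a large item, and the two items $3-\eta$ form a half. For $\varepsilon\le\eta$ the small items have total size $6m-1+O(\eta)$, so the optimum is $m$.

The algorithm uses $m+g+p+2$ bins. This equals $1.7m+0.6$ for $m=12,22,\dots$, and $1.7m+0.5$ for $m=5,15,\dots$. In the remaining cases $m=1,2$, construction (a) gives $2m-1$. □

## References

1. J. Csirik and D. S. Johnson (2001). Bounded space on-line bin packing: Best is better than first. *Algorithmica 31*, 115–138.
2. G. Dósa and J. Sgall (2013). First Fit bin packing: A tight analysis. In *Proc. STACS 2013*, LIPIcs 20, 538–549.
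3. G. Dósa and J. Sgall (2014). Optimal analysis of Best Fit bin packing. In *Proc. ICALP 2014*, LNCS 8572, 429–441.
4. M. R. Garey, R. L. Graham, D. S. Johnson and A. C. Yao (1976). Resource constrained scheduling as generalized bin packing. *Journal of Combinatorial Theory Series A 21*, 257–298.
5. D. S. Johnson, A. Demers, J. D. Ullman, M. R. Garey and R. L. Graham (1974). Worst-case performance bounds for simple one-dimensional packing algorithms. *SIAM Journal on Computing 3*, 299–325.
6. C. C. Lee and D. T. Lee (1985). A simple on-line bin-packing algorithm. *Journal of the ACM 32*, 562–572.
7. J. Sgall (2012). A new analysis of Best Fit bin packing. In *Proc. FUN 2012*, LNCS 7288, 315–321.
8. J. Sgall (2014). Online bin packing: Old algorithms and new results. In *Proc. CiE 2014*, LNCS 8493, 362–372.
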